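# KF-CS with More Nonzeros than Measurements: Support Deletions as Observations

Claude

*Autonomous unpublished manuscript*

### A. Notation and Problem Definition

We write $M'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $M_1\le M_2$ for the positive semidefinite order. The matrix $I_T$ is the $m\times m$ projection onto the coordinates in $T$. The columns of the $n\times m$ matrix $A$ are $a_1,\dots,a_m$, and $A_T^+$ is the Moore–Penrose inverse of $AI_T$. We call $A$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/n)$, independent of the signal and noise. The letters $C,c$ denote positive absolute constants.

As in Kalman filtered compressive sensing (KF-CS) [1], an $S$-sparse sequence $x_t$ is observed through one fixed matrix:

$$y_t=Ax_t+w_t,\qquad w_t\sim\mathcal N(0,\sigma_{obs}^2I)\ \text{ i.i.d.}\tag{1}$$

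**Definition 1 (Define $k$, $V_T$, $\Pi_T$):** We assume $n<S<m$ and call $k:=S-n$ the *overload*. Let $V_T:=\{v: v_{T^c}=0,\ Av=0\}$, and let $\Pi_T=I_T-A_T^+AI_T$ be the orthogonal projection onto $V_T$.

The stability theorem of [1] excludes deletions from the support. It also requires $S\le n$, as do the stability results for LS-CS and modified-CS [2]–[4]. If $S>n$ and the support is fixed, even the genie-aided Kalman filter, which knows the support, has an error that grows linearly in time.

We ask: *how well can the signal be tracked when $S>n$ and deletions do occur?*

A deletion makes $y_t$ jump, and the jump reveals the deleted value. We show that this makes the error quadratic in the overload. Suppose that the nonzero entries are Gaussian random walks with step variance $\sigma_{sys}^2$, and that one random index is exchanged every $d$ frames.

- For every matrix, every causal estimator has mean squared error at least $\frac12d\sigma_{sys}^2k^2$.
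- For Gaussian $A$ with $\log S\ll k\ll n$, $\log m\ll n$, and $d$ above an explicit threshold, the optimal error is $(\frac e4+o(1))\,d\sigma_{sys}^2k^2$. A polynomial-time filter attains it without being told the support.

The signal energy is about $d\sigma_{sys}^2S^2$, so in the second case the normalized error is asymptotically $\frac e4(1-n/S)^2$.

## I. Kalman Filtering with an Overloaded Support

### A. Signal Model

We use the steady state of Signal Model 1 of [1], with one addition and one deletion made simultaneously. New coefficients start with variance $\sigma_{sys}^2$.

***Signal Model 1:*** Epoch $\ell\in\mathbb Z$ consists of the frames $\ell d\le t<(\ell+1)d$.

1) The support in epoch $\ell$ is $N_\ell=(N_{\ell-1}\setminus\{i_\ell\})\cup\{j_\ell\}$. Given the past, $i_\ell$ is uniform on $N_{\ell-1}$ and, independently, $j_\ell$ is uniform on $N_{\ell-1}^c$. The chain is stationary, with $|N_\ell|=S$.
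2) In epoch $\ell$, $x_t=I_{N_\ell}(x_{t-1}+\nu_t)$, where the $\nu_t\sim\mathcal N(0,\sigma_{sys}^2I)$ are i.i.d. and $\sigma_{sys}>0$.
3) The supports, the $\nu_t$ and the $w_t$ are mutually independent.

We abbreviate $V_\ell:=V_{N_\ell}$ and $\Pi_\ell:=\Pi_{N_\ell}$. The error of an estimator is

$$\mathrm{MSE}:=\frac1d\sum_{t=0}^{d-1}\mathbb E\big[\|x_t-\hat x_t\|^2\,\big|\,A\big].$$

### B. Genie-Aided Kalman Filter (Ga-KF)

The Ga-KF computes the conditional mean of $x_t$ given all measurements and supports up to time $t$. Its error $\mathrm{MSE}_{GA}$ is a lower bound for every causal estimator. We study it through a noiseless version of the problem.

**Definition 2 (Define $P_\ell$, $P_\ell^\circ$, $\mathcal E$):** Let $z_\ell:=x_{(\ell+1)d-1}$ be the last signal of epoch $\ell$, and let $b_\ell:=(z_{\ell-1})_{i_\ell}$ be the value deleted at its start. Conditionally on $A$ and the supports, put

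$$P_\ell:=\frac{\mathrm{Cov}(z_\ell\mid Az_{\le\ell},\,b_{\le\ell})}{d\sigma_{sys}^2},\qquad P_\ell^\circ:=\frac{\mathrm{Cov}(z_{\ell-1}\mid Az_{\le\ell-1},\,b_{\le\ell})}{d\sigma_{sys}^2},$$

$$\mathcal E(A):=\mathbb E\big[\operatorname{tr}P_0^\circ+\tfrac12\dim V_0\,\big|\,A\big].$$

These quantities do not depend on $d$ or on the variances. For $P\ge0$ define $\mathcal S_i(P):=P-Pe_ie_i'P/P_{ii}$, with $\mathcal S_i(P):=P$ if $P_{ii}=0$.

**Lemma 1:** For every $A$ the following hold.

1) The range of $P_\ell^\circ$ lies in $V_{\ell-1}\cap V_\ell$, and
$$P_\ell^\circ=\mathcal S_{i_\ell}(P_{\ell-1}),\qquad P_\ell=P_\ell^\circ+\Pi_\ell.\tag{2}$$
2) With $C_{\ell,r}:=N_\ell\cap\dots\cap N_{\ell-r}$, we have $P_\ell\ge\sum_{r\ge0}\Pi_{C_{\ell,r}}$. In particular, the $j$-th largest eigenvalue of $P_\ell$ is at least $k+1-j$.
3) $\|\operatorname{tr}P_\ell\|_{L^p}\le C_pS^2$ for every $p<\infty$.

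The proof is given in Appendix B. By (2), each epoch adds one unit of variance to each invisible direction, and each deletion clears one direction. This suggests that uncertainty survives for about $k$ epochs, although a coefficient lives for about $S$.

### C. KF-CS Without the Genie

A unique $\ell_1$ minimizer has at most $n$ nonzero entries, so we replace the $\ell_1$ step of KF-CS by a variance test. We describe the output in epoch $0$; other epochs are shifts of it. The parameters are $L:=S^5$ and an integer $\tau<d/2$.

***Kf-CS Algorithm 1:***

1) **Support detection.** In epoch $\ell$, form $\delta_q=y_{\ell d+2q-1}-y_{\ell d+2q-2}$ for $1\le q\le\tau$. Let $\hat N_\ell$ contain the $S$ indices $j$ with the largest scores $\frac1\tau\sum_q(a_j'\delta_q)^2/\|a_j\|^2$. If two consecutive sets among $\hat N_{-L},\dots,\hat N_0$ do not differ by exactly one exchange, output $0$. Otherwise use these sets in place of $N_\ell$ below.

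2) **Data.** With $i=i_\ell$, set $\tilde y_\ell=y_{(\ell+1)d-1}$ and $\tilde b_\ell=a_i'(y_{\ell d-1}-y_{\ell d})/\|a_i\|^2$.

3) **Filtering.** Start from $u_{-L}=A^+_{N_{-L}}\tilde y_{-L}$ and $Q_{-L}=\Pi_{-L}$. For $\ell=-L+1,\dots,0$, with $i=i_\ell$, compute:
   - $K_\ell=Q_{\ell-1}e_i/(Q_{\ell-1})_{ii}$;
   - $u_\ell^\circ=I_{N_\ell}\big(u_{\ell-1}+K_\ell(\tilde b_\ell-(u_{\ell-1})_i)\big)$;
   - if $\ell<0$, $u_\ell=\Pi_\ell u_\ell^\circ+A_{N_\ell}^+\tilde y_\ell$ and $Q_\ell=\mathcal S_i(Q_{\ell-1})+\Pi_\ell$.

4) **Output.** For $0\le t<2\tau$, output $0$. For $2\tau\le t<d$, output the projection of $u_0^\circ+A_{N_0}^+(y_t-y_0)$ onto the ball of radius $\sigma_{sys}\sqrt d\,S^3$.

*Remark 1:* The algorithm is causal, and its cost per frame is polynomial in $m$ and $\tau$. It needs $S$, the epoch boundaries and the two variances. We have not optimized $L$.

*Remark 2:* It is known that second-order statistics can identify a support larger than $n$ [5]. Step 1 is essentially the estimator of Ramesh, Murthy and Tyagi [6], applied to increments. Those works recover the support, whereas our concern is the amplitudes.

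## II. Steady-State Error

### A. The Main Results

We begin with limits that no matrix can overcome.

**Theorem 1 (Lower Bounds):** Assume Signal Model 1. For every $A$, $d\ge1$ and $\sigma_{obs}\ge0$:

1) $\mathrm{MSE}_{GA}\ge d\sigma_{sys}^2\,\mathcal E(A)$, and
$$\mathcal E(A)\ \ge\ \sum_{j=1}^k\frac{jS}{n+j}-\frac k2\ \ge\ \frac{k^2}2.$$
2) An estimator that uses the whole support history but only the current measurement $y_t$ has
$$\mathrm{MSE}\ge d\sigma_{sys}^2\,\frac{k(S-1)}{2\log S}.$$

The proof is given in Appendix C.

For Gaussian $A$, almost surely every $n$ columns are independent. Then $\dim V_\ell=k$, $(\Pi_\ell)_{ii}>0$ for $i\in N_\ell$, and $\mathcal E(A)=\mathbb E[\operatorname{tr}P_0\mid A]-k/2$. From now on, expectations include $A$.

The matrix $P_\ell$ depends on the same columns that determine the next deletion measurement. To handle this dependence we use a bound that is uniform over all matrices on the null space. For $|N|=S$ let

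$$\eta(N):=\sup_M\ \frac1S\sum_{i\in N}\Big|\frac SkM_{ii}-\frac1k\operatorname{tr}M\Big|,$$

where $M$ ranges over symmetric matrices with range in $V_N$ and $\|M\|\le1$.

**Lemma 2:** If $A$ is Gaussian and $k\le S/16$, then $\mathbb E\,\eta(N_0)\le C(k^{-1/2}+\sqrt{k/S})$.

**Lemma 3:** Let $A$ be Gaussian, let $\epsilon>0$, and put $\pi:=S\exp(-\frac k2(\epsilon-\log(1+\epsilon)))$. Then

$$\mathbb E\operatorname{tr}P_0\le(1+\epsilon)k^2+CS^2\sqrt\pi,\qquad \mathbb E\operatorname{tr}P_0^2\le2(1+\epsilon)k\,\mathbb E\operatorname{tr}P_0+CS^4\sqrt\pi.$$

Let $\mu_k$ be the empirical distribution of the $k$ eigenvalues of $P_0/k$ on $V_0$. For a probability measure $\mu\ne\delta_0$ on $[0,\infty)$ and $s>0$, define

$$h_\mu(s):=\int\frac{d\mu(x)}{s+x},\qquad G(s,y):=s(1-sy)e^y,\qquad D_\mu(s):=\frac d{ds}\log G(s,h_\mu(s)).$$

**Lemma 4:** Let $A$ be Gaussian, $k\to\infty$ and $k/S\to0$. For every fixed $s>0$ and every continuous $f$ on $[0,1/s]$,

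$$\mathbb E\big[f(h_{\mu_k}(s))\,D_{\mu_k}(s)\big]\to0.$$

These lemmas are proved in Appendices D–F. Lemma 4 says that, in the limit, the law of $G(s,h_\mu(s))$ does not depend on $s$. The function $G$ has a saddle point at $(\frac12,1)$ with value $e/4$, and this determines the error.

**Theorem 2 (The Quadratic Law):** Assume Signal Model 1 with Gaussian $A$. Let $S\to\infty$ and $k/\log S\to\infty$, with $m>S$ arbitrary.

1) $\mathbb E\,\mathcal E(A)\le(1+o(1))k^2$.
2) If also $k/S\to0$, then $\mathbb E\,\big|\mathcal E(A)/k^2-e/4\big|\to0$.

The proof is given in Appendix G. The next result accounts for the noise and the unknown support.

**Theorem 3 (No Genie Is Needed):** There are absolute constants $C_0,C$ for which the following holds. Assume Signal Model 1 with Gaussian $A$, and let

$$S\le2n,\quad k\ge C_0\log S,\quad n\ge C_0\log m,\quad \tau=\Big\lceil C_0\Big(1+\frac{\sigma_{obs}^2}{\sigma_{sys}^2}\Big)^2\log m\Big\rceil,\quad d>2\tau.$$

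Then the error $\mathrm{MSE}_{alg}$ of Algorithm 1 satisfies

$$\Big(\frac{\mathbb E\,\mathrm{MSE}_{alg}}{d\sigma_{sys}^2}\Big)^{1/2}\le\big(\mathbb E\,\mathcal E(A)\big)^{1/2}+\frac CS+CS\sqrt{\frac\tau d}.$$

The proof is given in Appendix H. Since $\mathrm{MSE}_{alg}\ge\mathrm{MSE}_{GA}\ge d\sigma_{sys}^2\mathcal E(A)$ for each $A$, the three theorems give the following.

**Corollary 1:** In the setting of Theorem 3, let $k/\log S\to\infty$ and $dk^2/(S^2\tau)\to\infty$. Then $\mathbb E\,\mathrm{MSE}_{alg}=(1+o(1))\,\mathbb E\,\mathrm{MSE}_{GA}$, and both lie between $\frac12$ and $1+o(1)$ times $d\sigma_{sys}^2k^2$. If also $k/n\to0$, then both errors, divided by $d\sigma_{sys}^2k^2$, converge in mean to $e/4$.

### B. Discussion

Take $n=0.9S$ in Corollary 1, so that $d$ need only be large compared with $\tau$. The limiting normalized error is then between $0.5\%$ and $1\%$. Minimum-norm least squares on the true support has normalized error $k/S=10\%$, even without noise.

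Remark 3 of [1] leaves open when Kalman filtering improves on least squares. In the regime of Corollary 1, Theorem 1 shows that the gain over every single-frame estimator is at least of order $S/(k\log S)$. This is unbounded when $k\ll S/\log S$.

The first bound of Lemma 3 adapts the contraction argument for randomized Kaczmarz iterations [7]. Stieltjes transforms were applied to Riccati recursions with independent random regressors by Vakili and Hassibi [8]. The use of quadratic-form concentration in place of independent entries is familiar from Bai and Zhou [9]. In (2) the regressors come from the moving null space of one fixed matrix and are not independent of the filter. We know of no earlier work that determines the amplitude error for a fixed matrix with $S>n$ and a changing support.

We do not determine the exact constant when $k$ is proportional to $n$. Nor do we know whether a designed matrix can beat $e/4$; Theorem 1 only shows that none beats $1/2$. The results concern abrupt single deletions at known times.

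## Appendix

By scaling, we take $\sigma_{sys}=1$ and write $\sigma:=\sigma_{obs}$.

### A. Some Useful Facts

**F1.** The matrix $\mathcal S_i(P)$ is a shorted operator in the sense of [10]. Completing the square shows that it is the minimum over $K$ of $(I-Ke_i')P(I-Ke_i')'$, attained at $K=Pe_i/P_{ii}$. Hence $\mathcal S_i$ is monotone. Also, $\mathcal S_i(P)=P$ if $Pe_i=0$.

**F2** [11, Lemma 2.2]. If $\Pi$ projects onto a uniformly random $k$-dimensional subspace of $\mathbb R^S$, then $\Pr(\Pi_{ii}\ge(1+\epsilon)k/S)\le\exp(-\frac k2(\epsilon-\log(1+\epsilon)))$.

**F3** [12, Theorem II.13]. For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie in $[\sqrt p-\sqrt q-t,\ \sqrt p+\sqrt q+t]$ with probability at least $1-2e^{-t^2/2}$.

**F4** [13, Propositions 10.2 and 10.4]. For an $n\times(n+p)$ standard Gaussian matrix $B$ with $p\ge4$, and $t\ge1$,

$$\mathbb E\|B^+\|_F^2=\frac n{p-1},\qquad\Pr\Big(\|B^+\|\ge\frac{e\sqrt{n+p}}{p+1}\,t\Big)\le t^{-(p+1)}.$$

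**F5** (symmetrization and contraction [14]). For i.i.d. $g_i$ and independent random signs $\varepsilon_i$,

$$\mathbb E\sup_f\Big|\frac1S\sum_i|f(g_i)|-\mathbb E|f(g_1)|\Big|\le4\,\mathbb E\sup_f\Big|\frac1S\sum_i\varepsilon_if(g_i)\Big|.$$

### B. Proof of Lemma 1

Condition on the supports, so that all remaining variables are jointly Gaussian. Let $g_\ell$ be the sum of the $\nu_t$ over epoch $\ell$, and let $i=i_\ell$. Then $z_\ell=I_{N_\ell}(z_{\ell-1}+g_\ell)$.

Since $Az_{\ell-1}$ is observed, $P_{\ell-1}$ has range in $V_{\ell-1}$. Conditioning on $b_\ell$ replaces it by $\mathcal S_i(P_{\ell-1})$, whose range lies in $V_{\ell-1}\cap e_i^\perp\subset V_\ell$. Thus $dP_\ell^\circ$ is also the conditional covariance of $I_{N_\ell}z_{\ell-1}$. Next,

$$Az_\ell=Az_{\ell-1}-a_ib_\ell+AI_{N_\ell}g_\ell,$$

so the new information in $Az_\ell$ is $AI_{N_\ell}g_\ell$. This is independent of the past, and the part of $I_{N_\ell}g_\ell$ that it leaves undetermined is $\Pi_\ell g_\ell$. This proves (2).

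For the second claim, we show by induction on $R$ that $P_\ell\ge\sum_{r=0}^R\Pi_{C_{\ell,r}}$ for all $\ell$. The case $R=0$ follows from (2). Since $C_{\ell,r+1}=C_{\ell-1,r}\setminus\{i\}$, the matrix $Q=\sum_{r=0}^R\Pi_{C_{\ell,r+1}}$ satisfies $Q\le P_{\ell-1}$ and $Qe_i=0$. By F1, $Q\le P_\ell^\circ$, and adding $\Pi_\ell$ completes the induction. The spaces $V_{C_{\ell,r}}$ are nested and have dimension at least $k-r$. The eigenvalue bound follows by the min-max principle.

For the third claim, the support chain has a symmetric transition matrix and is therefore reversible. Let $\alpha_i$ be the age of $i\in N_\ell$ in epochs, counting the current one. Given $N_\ell$, each $\alpha_i$ is geometric with mean $S$. Since $P_\ell\le\operatorname{diag}(\alpha_i)$, Minkowski's inequality gives

$$\|\operatorname{tr}P_\ell\|_{L^p}\le\Big\|\sum_{i\in N_\ell}\alpha_i\Big\|_{L^p}\le C_pS^2.\tag{3}$$

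### C. Proof of Theorem 1

Let $t=r-1$ be the $r$-th frame of epoch $0$. Give the estimator the supports, the values $b_{\le0}$, and all $Ax_{t'}$ and $w_{t'}$ with $t'\le t$. This can only reduce its error.

In completed epochs, these data consist of the data of Definition 2, the noise, and functions of the centered increments $\nu_{t'}-g_\ell/d$. Given the supports, the noise and the centered increments are independent of all $z_\ell$. In the current epoch, the data add $b_0$ and the vectors $AI_{N_0}\nu_{t'}$. As in Appendix B, the conditional covariance of $x_t$ is therefore $dP_0^\circ+r\Pi_0$. Averaging its trace over $r=1,\dots,d$ gives $\mathrm{MSE}_{GA}\ge d\mathcal E(A)$.

By reversibility, as $r$ increases by one, $|C_{0,r}|$ drops by one with probability $|C_{0,r}|/S$ and is otherwise unchanged. It thus spends an expected time $S/(n+j)$ at the value $n+j$. Lemma 1 gives

$$\mathbb E\operatorname{tr}P_0^\circ\ge\sum_{r\ge1}\mathbb E\,(|C_{0,r}|-n)_+=\sum_{j=1}^k\frac{jS}{n+j}-k.$$

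Adding $\frac12\dim V_0\ge k/2$ and using $S\ge n+j$ proves the first claim.

For the second claim, condition on the support history. On $N_0$, the covariance of $x_t$ is the diagonal matrix $\Theta$ with entries $(\alpha_i-1)d+r\ge\alpha_ir$. Let $U$ be an orthonormal basis of $V_0$, and let $k_0:=\dim V_0\ge k$. Even given $Ax_t$ exactly, the error is

$$\operatorname{tr}(U'\Theta^{-1}U)^{-1}\ge\frac{k_0^2}{\operatorname{tr}U'\Theta^{-1}U}\ge\frac{rk_0^2}{\sum_{i\in N_0}(\Pi_0)_{ii}/\alpha_i}.$$

We have $\mathbb E[1/\alpha_i\mid N_0]=\log S/(S-1)$. By Jensen's inequality, the expected error is at least $rk(S-1)/\log S$. Averaging over $r$ completes the proof.

### D. Proof of Lemma 2

Fix $N$. By rotation invariance, $V_N$ has the law of the range of an $S\times k$ standard Gaussian matrix $B$, with rows $g_i'$. By F3, $B'B\ge(S/4)I$ except with probability $2e^{-S/32}$. On the exceptional event we use the deterministic bound $\eta\le2$.

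On the good event, each admissible $M$ equals $BWB'/S$ for a symmetric $W$ with $\|W\|\le4$. The numbers $\frac SkM_{ii}=g_i'Wg_i/k$ have average $\frac1k\operatorname{tr}M$. Their mean absolute deviation about this average is at most twice that about $\frac1k\operatorname{tr}W$. Hence

$$\eta\le8\sup_{\|W\|\le1}\frac1S\sum_i|f_W(g_i)|,\qquad f_W(g):=\frac{g'Wg-\operatorname{tr}W}k.$$

For $\|W\|\le1$ we have $\|W\|_F\le\sqrt k$, so $\mathbb E|f_W(g)|\le\sqrt{2/k}$. Using $\mathbb E\|gg'-I\|_F^2=k^2+k$, we also get

$$\mathbb E\sup_{\|W\|\le1}\Big|\frac1S\sum_i\varepsilon_if_W(g_i)\Big|\le\frac{\sqrt k}{Sk}\,\mathbb E\Big\|\sum_i\varepsilon_i(g_ig_i'-I)\Big\|_F\le\sqrt{\frac{k+1}S}.$$

The lemma follows from F5.

### E. Proof of Lemma 3

Write $P=P_{-1}$, $\Pi=\Pi_{-1}$ and $i=i_0$. Put $v=\Pi e_i/\sqrt{\Pi_{ii}}$ and $c_r=v'P^rv=(P^r)_{ii}/\Pi_{ii}$. The $c_r$ are moments of a probability measure on $(0,\infty)$, so $c_1^2\le c_2$, $c_2^2\le c_1c_3$ and $c_1c_2\le c_3$. Therefore

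$$\operatorname{tr}P_0^\circ=\operatorname{tr}P-\frac{c_2}{c_1}\le\operatorname{tr}P-c_1,\qquad \operatorname{tr}(P_0^\circ)^2=\operatorname{tr}P^2-\frac{2c_3}{c_1}+\frac{c_2^2}{c_1^2}\le\operatorname{tr}P^2-c_2.$$

By (2), $\operatorname{tr}P_0=\operatorname{tr}P_0^\circ+k$ and $\operatorname{tr}P_0^2\le\operatorname{tr}(P_0^\circ)^2+2\operatorname{tr}P_0$. Stationarity now gives $\mathbb Ec_1\le k$ and $\mathbb Ec_2\le2\,\mathbb E\operatorname{tr}P_0$.

Let $\Omega$ be the event $\max_j\Pi_{jj}\le(1+\epsilon)k/S$. By F2, $\Pr(\Omega^c)\le\pi$. Given $A$ and the past, $i$ is uniform on $N_{-1}$. On $\Omega$, the conditional mean of $c_r$ is therefore at least $\operatorname{tr}P^r/((1+\epsilon)k)$. This bounds $\mathbb E[1_\Omega\operatorname{tr}P^r]$ as required for $r=1,2$. On $\Omega^c$, use the Cauchy–Schwarz inequality and (3).

### F. Proof of Lemma 4

Let $X=P_{-1}/k$ and $X^\circ=P_0^\circ/k$, both regarded as operators on $V_{-1}$. Let $h$ and $h^\circ$ be the transforms of their eigenvalue distributions, and let $h^+=h_{\mu_k}$. By (2), $h^+(s)=h^\circ(s+1/k)$. By stationarity, $h^+$ and $h$ have the same law. In this appendix a dot denotes differentiation in $s$.

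Put $M_1=X(s+X)^{-1}$ and $M_2=X(s+X)^{-2}$, extended by zero off $V_{-1}$. With $i=i_0$, the matrix determinant lemma gives

$$\frac{\det(s+X^\circ)}{\det(s+X)}=\frac{s\,(M_1)_{ii}}{X_{ii}}.$$

Taking the logarithmic derivative in $s$,

$$k\big(h^\circ(s)-h(s)\big)=\frac1s-R_i,\qquad R_i:=\frac{(M_2)_{ii}}{(M_1)_{ii}}\in[0,1/s].$$

Eigenvalue interlacing gives $|\dot h^\circ-\dot h|\le1/(ks^2)$, and $|\ddot h^\circ|\le2/s^3$. Hence

$$k\big(h^+(s)-h(s)\big)=\dot h(s)+\frac1s-R_i+O_s(1/k).\tag{4}$$

Put $m_1:=\frac1k\operatorname{tr}M_1=1-sh$ and $m_2:=\frac1k\operatorname{tr}M_2=h+s\dot h$. The eigenvalue bound of Lemma 1 gives $m_1\ge1/(2+2s)$. Moreover,

$$R_i-\frac{m_2}{m_1}=\frac{\big(\frac Sk(M_2)_{ii}-m_2\big)-R_i\big(\frac Sk(M_1)_{ii}-m_1\big)}{m_1}.$$

Since $\|M_1\|\le1$ and $\|M_2\|\le1/s$, the average of $|R_i-m_2/m_1|$ over $i\in N_{-1}$ is at most $4(1+s)\eta(N_{-1})/s$. Given $A$ and the past, the mean of (4) is thus

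$$\dot h+\frac1s-\frac{h+s\dot h}{1-sh}+O_s\big(\eta(N_{-1})+1/k\big).$$

The first three terms equal $\frac d{ds}\log G(s,h(s))$.

Let $\phi$ be a primitive of $f$. By (4), $|h^+(s)-h(s)|=O_s(1/k)$ deterministically. Uniform continuity of $f$ then gives

$$0=k\,\mathbb E\big[\phi(h^+(s))-\phi(h(s))\big]=\mathbb E\big[f(h(s))\,k(h^+(s)-h(s))\big]+o(1).$$

Insert the conditional mean above and apply Lemma 2.

### G. Proof of Theorem 2

For fixed $\epsilon$, the number $\pi$ in Lemma 3 tends to zero faster than every power of $1/S$. This proves the first claim. It also gives

$$\mathbb E\int x^2\,d\mu_k=\mathbb E\operatorname{tr}P_0^2/k^3\le C.\tag{5}$$

Now assume $k/S\to0$. By Lemma 1, $\mu_k$ stochastically dominates the uniform law on $[0,1]$. Every measure $\mu$ with this property satisfies

$$h_\mu(s)\le\log(1+1/s),\qquad1-sh_\mu(s)\ge\frac1{2+2s}.\tag{6}$$

On this class, $h_\mu(s)$ and $D_\mu(s)$ are weakly continuous in $\mu$. They are also uniformly bounded for $s$ in compact subsets of $(0,\infty)$.

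By (5), the random measures $\mu_k$ are tight in the Wasserstein-1 topology. Let $\mu$ be any subsequential limit in law. Write $\bar\mu$ for its mean and $\Gamma(s):=G(s,h_\mu(s))$. Lemma 4 gives

$$\mathbb E\big[f(h_\mu(s))D_\mu(s)\big]=0\quad\text{for all }s>0\text{ and all continuous }f.\tag{7}$$

As $s\to\infty$ we have $h_\mu(s)\to0$, $sh_\mu(s)\to1$, and

$$\Gamma(s)=e^{h_\mu(s)}\int\frac{sx}{s+x}\,d\mu(x)\to\bar\mu.$$

*Upper bound on $\bar\mu$.* Let $\chi$ be bounded and $C^1$. Apply (7) with $f(y)=\dot\chi(G(s,y))G(s,y)$, where $\dot\chi$ is the derivative of $\chi$. This shows that $\frac d{ds}\mathbb E\chi(\Gamma(s))=0$. Differentiation under the expectation is justified by the uniform bounds above. Hence $\Gamma(s)$ has the law of $\bar\mu$ for every $s$. But

$$G(\tfrac12,y)=\tfrac14(2-y)e^y\le e/4\quad\text{for all }y,$$

so $\bar\mu\le e/4$ almost surely.

*Lower bound on $\bar\mu$.* Fix $0<\theta<e/4$. Choose a bounded $C^1$ function $\chi$ that is positive on $[0,\theta)$ and zero on $[\theta,\infty)$. On the curve $sy=\frac12$ we have $G=e^y/(4y)\ge e/4$, so $\chi\circ G$ vanishes near that curve. Therefore

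$$\Psi(s,y):=\chi(G(s,y))\,1\{sy>\tfrac12\}$$

is $C^1$, and

$$\frac d{ds}\Psi(s,h_\mu(s))=f_s(h_\mu(s))D_\mu(s),\qquad f_s(y):=\dot\chi(G(s,y))\,G(s,y)\,1\{sy>\tfrac12\}.$$

The function $f_s$ is continuous, so by (7), $\mathbb E\Psi(s,h_\mu(s))$ is constant in $s$. It vanishes at $s=\frac14$, because (6) gives $sh_\mu(s)\le\frac14\log5<\frac12$ there. Letting $s\to\infty$ gives $\mathbb E\chi(\bar\mu)=0$. Thus $\bar\mu\ge\theta$ almost surely, for every $\theta<e/4$.

Every subsequential limit therefore has mean $e/4$. So $\operatorname{tr}P_0/k^2\to e/4$ in probability and, by (5), in $L^1$. Conditioning on $A$ proves the second claim.

### H. Proof of Theorem 3

Let $\check x_t:=u_0^\circ+A^+_{N_0}(y_t-y_0)$, computed from the *true* supports. We first bound its error and then return to the algorithm.

*Step 1: Exact data.* Suppose that the filter receives $A\zeta_\ell$ and $(\zeta_{\ell-1})_{i_\ell}$, where $\zeta_\ell$ is any sequence supported on $N_\ell$. Put $J_\ell=I-K_\ell e_{i_\ell}'$. This matrix maps $V_{\ell-1}$ into $V_{\ell-1}\cap V_\ell$. Consequently,

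$$\zeta_{-L}-u_{-L}=\Pi_{-L}\zeta_{-L},\qquad\zeta_\ell-u_\ell=J_\ell(\zeta_{\ell-1}-u_{\ell-1})+\Pi_\ell(\zeta_\ell-\zeta_{\ell-1}).$$

With $\Phi_r=J_0J_{-1}\cdots J_{-r+1}$ and $F_r=\Phi_r\Pi_{-r}$, we obtain

$$I_{N_0}\zeta_{-1}-u_0^\circ=F_L\zeta_{-L}+\sum_{r=1}^{L-1}F_r(\zeta_{-r}-\zeta_{-r-1})=:\mathrm{Err}(\zeta).\tag{8}$$

Put $\theta_r=\|F_r\|_F^2$ and $p_r=\operatorname{tr}\Phi_rQ_{-r}\Phi_r'$. Since $Q_\ell=J_\ell Q_{\ell-1}J_\ell'+\Pi_\ell$, we have $p_r=p_{r+1}+\theta_r$ for $r<L$, and $p_L=\theta_L$. Also $Q_\ell\le P_\ell$, by F1 and induction. Hence

$$\sum_{r=1}^L\theta_r=p_1\le\operatorname{tr}P_0^\circ.\tag{9}$$

From $Q_{-r}\le(\operatorname{tr}P_{-r})\Pi_{-r}$ we get $p_{r+1}\le p_r\exp(-1/\operatorname{tr}P_{-r})$. Let $\lambda_r$ be the average of $\operatorname{tr}P_{-1},\dots,\operatorname{tr}P_{-r}$. The harmonic-mean inequality gives

$$\theta_{r+1}\le p_{r+1}\le p_1e^{-r/\lambda_r}\le2p_1\lambda_r^2/r^2.$$

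By (3) and Hölder's inequality,

$$\|\theta_r\|_{L^2}\le CS^6/r^2\qquad(1\le r\le L).\tag{10}$$

*Step 2: The noisy data are exact data for a perturbed signal.* Fix $\ell$, and write $t'=(\ell+1)d$, $i=i_{\ell+1}$ and $T=N_\ell\setminus\{i\}$. Then $\tilde y_\ell=Az_\ell+w_{t'-1}$ and $\tilde b_{\ell+1}=b_{\ell+1}+\beta$, where

$$\beta=a_i'\big(w_{t'-1}-w_{t'}-AI_{N_{\ell+1}}\nu_{t'}\big)/\|a_i\|^2.$$

Define

$$\xi_\ell:=(e_i-A_T^+a_i)\beta+A_T^+w_{t'-1}.$$

Since $|T|\ge n$, we have $AA_T^+=I$. So $\xi_\ell$ is supported on $N_\ell$, with $A\xi_\ell=w_{t'-1}$ and $(\xi_\ell)_i=\beta$. Thus (8) applies to the actual data with $\zeta=z+\xi$.

Given $A$ and the supports, the $\xi_\ell$ are centered, and they are independent because $d\ge2$. Their covariances are at most $\gamma_\ell I$, where

$$\gamma_\ell:=2\big(\|a_i\|^{-2}+\|A_T^+\|^2\big)\big(\|AI_{N_{\ell+1}}\|^2+3\sigma^2\big).$$

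By F4, $\Pr(\|A_T^+\|\ge\lambda eS/k)\le\lambda^{-k}$ for $\lambda\ge1$, so $\|A_T^+\|$ has $L^{k/2}$ norm at most $CS/k$. Since $S\le2n$, F3 and F4 bound the $L^{k/2}$ norms of $\|AI_{N_{\ell+1}}\|$ and $\|a_i\|^{-1}$ by $C$. With $q=k/8$, Hölder's and Markov's inequalities give

$$\bar\gamma:=e\|\gamma_\ell\|_{L^q}\le C(S/k)^2(1+\sigma^2),\qquad\mathbb E\big[\gamma_\ell^2\,1\{\gamma_\ell>\bar\gamma\}\big]\le\bar\gamma^2e^{-q}.$$

For large $C_0$, Lemma 3 with $\epsilon=1$ gives $\mathbb E\operatorname{tr}P_0\le Ck^2$. Split each $\gamma_\ell$ at $\bar\gamma$ and use (9) and (10):

$$\mathbb E\|\mathrm{Err}(\xi)\|^2\le2\,\mathbb E\sum_r\theta_r(\gamma_{-r}+\gamma_{-r-1})\le C\bar\gamma\big(k^2+S^6e^{-q/2}\big)\le CS^2(1+\sigma^2).\tag{11}$$

*Step 3: The error of $\check x_t$.* By (8),

$$x_t-\check x_t=\Big[\sum_{r=1}^{L-1}F_rg_{-r}+\Pi_0\sum_{t'=1}^t\nu_{t'}\Big]+F_Lz_{-L}+\mathrm{Err}(\xi)+\Big[I_{N_0}(\nu_0-\xi_{-1})-A_{N_0}^+(w_t-w_0)\Big].$$

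We bound the mean squares of the four terms.

- By (9), the first is at most $d\,\mathbb E\operatorname{tr}P_0^\circ+tk$. Its average over $t$ is at most $d\,\mathbb E\,\mathcal E(A)$.
- By (3) and (10), the second is at most $CdS^8/L^2=Cd/S^2$.
- The third is bounded in (11).
- By F4, $\mathbb E\|A_T^+\|_F^2\le n^2/(k-2)$ for $|T|\ge S-1$. The fourth is therefore at most $C(S+\bar\gamma+\sigma^2n^2/k)\le CS^2(1+\sigma^2)$.

Minkowski's inequality yields

$$\Big(\frac1d\sum_{t=0}^{d-1}\mathbb E\|x_t-\check x_t\|^2\Big)^{1/2}\le\sqrt{d\,\mathbb E\,\mathcal E(A)}+\frac{C\sqrt d}S+CS\sqrt{1+\sigma^2}.\tag{12}$$

*Step 4: Support detection.* Given $A$ and $N_\ell=N$, the $\delta_q$ are i.i.d. $\mathcal N(0,AI_NA'+2\sigma^2I)$. The score of $j$ is thus distributed as $v_j\chi^2_\tau/\tau$, where

$$v_j=2\sigma^2+\sum_{i\in N}(a_j'a_i)^2/\|a_j\|^2.$$

Over the randomness of $A$, the sum has law $\chi^2_S/n$ if $j\notin N$, and $\chi^2_{S+n-1}/n$ if $j\in N$. The two means differ by $1-1/n>\frac12$.

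By chi-square tail bounds, every $v_j$ is within $\frac18$ of its mean, and every score is within $\frac18$ of $v_j$, except with probability

$$2me^{-cn}+2me^{-c\tau/(1+\sigma^2)^2}\le m^{-21}$$

for large $C_0$. Outside this event $\hat N_\ell=N_\ell$. Hence the event $\mathcal B$ that some support in the window is wrong has probability at most $(L+1)m^{-21}\le2S^{-16}$.

*Step 5: Conclusion.* Let $R=\sqrt d\,S^3$. Projection onto a ball is nonexpansive, so the output $\hat x_t$ satisfies

$$\|x_t-\hat x_t\|\le\|x_t-\check x_t\|+(\|x_t\|-R)_++(\|x_t\|+R)1_{\mathcal B}+\|x_t\|\,1\{t<2\tau\}.$$

We have $\mathbb E\|x_t\|^2\le dS^2$ and, by (3), $\mathbb E\|x_t\|^4\le Cd^2S^4$. The second term is at most $\|x_t\|^2/R$, so its mean square is at most $Cd/S^2$. The third has the same bound by the Cauchy–Schwarz inequality. The time-averaged mean square of the last term is at most $2\tau S^2$. Combining these bounds with (12) and $1+\sigma^2\le\tau$ proves the theorem.
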